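\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cnd}{Condition}[section]

\newcommand{\ex}{\operatorname{E}}
\newcommand{\MISE}{\operatorname{MISE}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{The exact minimax integrated risk for the L\'evy density of a discretely observed L\'evy process with a Brownian component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A L\'evy process of finite jump activity is observed at $n$ integer times. Its drift, its volatility $\sigma\leq\Sigma$ and its jump intensity $\lambda\leq\Lambda$ are unknown. We construct an estimator of the L\'evy density that has no tuning parameters and whose mean integrated square error is at most $(\kappa_\beta+o(1))R(\Sigma^2/\log n)^\beta$ over every Sobolev ball of smoothness $\beta>0$ and squared radius $R$. The constant $\kappa_\beta$ is explicit, and for $\beta\geq1/2$ no estimator has a smaller one. No symmetry, moment or tail condition is needed. We also find the minimax rate uniformly in $\sigma\in[0,\Sigma]$, and show that this uniform rate can be attained without knowing $\sigma$, but not without knowing $\beta$.
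\end{abstract}

\section{Introduction}

L\'evy processes are the basic model for quantities that move both continuously and by jumps; see \cite{sato} for the theory and \cite{ct} for applications in finance. The law of such a process is encoded in its characteristic triplet. If the jump activity is finite and the L\'evy measure has a density $\rho$, the L\'evy--Khintchine formula states that an increment over a unit of time has characteristic function
\begin{equation}\label{lk}
\phi(t)=e^{\psi(t)},\qquad \psi(t)=i\gamma t-\tfrac12\sigma^2t^2-\lambda+\phi_\rho(t).
\end{equation}
Here $\gamma\in\R$, $\sigma\geq0$, $\lambda=\int\rho<\infty$, and $\phi_g(t)=\int e^{itx}g(x)dx$ denotes the Fourier transform of $g$. We write $\theta=(\gamma,\sigma^2,\rho)$. Observing the process at times $1,\ldots,n$ amounts to observing its increments $X_1,\ldots,X_n$, which are i.i.d.\ with characteristic function \eqref{lk}. We want to estimate $\rho$, and we judge an estimator by
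\[
\MISE_\theta[\hat\rho]=\ex_\theta\int_\R(\hat\rho(x)-\rho(x))^2dx .
\]

At a fixed sampling step individual jumps cannot be seen, and most methods work with the empirical characteristic function. This spectral approach goes back to Belomestny and Rei\ss\ \cite{br06}, who used option prices, and was developed for direct observations in \cite{nr,g09}. Our starting point is the main result of Gugushvili \cite[Theorem 3.1]{g09}, which bounds the maximal MISE over a Sobolev class of smoothness $\beta$ by an unspecified multiple of $(\log n)^{-\beta}$. That theorem assumes that $\rho$ is symmetric, and that the drift, the second moment of the jumps and $\int|t|^\beta|\phi_\rho|$ are all bounded. Its estimator depends on $\beta$ and on an upper bound $\Sigma$ for $\sigma$. The same paper gives a lower bound of the same order for $\beta\geq1/2$, over a larger class.

Further rate results for this model are in \cite{br15}. Away from the origin, \cite{g12} obtains pointwise rates under twelve moments, and \cite{trabs} obtains locally uniform rates for general L\'evy processes with more than four moments. Adaptive procedures for processes with no Brownian component are given in \cite{cgc,kappus,dk,coca}. In particular, Coca \cite{coca} attains the rate $n^{-2\beta/(2\beta+1)}$ for compound Poisson processes under a logarithmic moment condition. Exact constants are known in the related problem of deconvolution with a known supersmooth error law \cite{efr,bt}. We know of no published exact constant for the MISE in model \eqref{lk}, and of no matching bounds that are uniform in $\sigma$.

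We assume only that $\lambda\leq\Lambda$, $\sigma\leq\Sigma$ and $(2\pi)^{-1}\int|t|^{2\beta}|\phi_\rho|^2\leq R$. Our main result (Theorems \ref{thm-main} and \ref{thm-low}) is that for $\beta\geq1/2$
\begin{equation}\label{headline}
\inf_{\hat\rho}\sup_\theta\MISE_\theta[\hat\rho]=(\kappa_\beta+o(1))\,R\left(\frac{\Sigma^2}{\log n}\right)^{\beta},
\end{equation}
where
\begin{equation}\label{kappa}
\kappa_\beta=\frac{2\beta+3}{15}\left(4\beta^2+6\beta+5+2\beta\sqrt{4\beta^2+12\beta+14}\right).
\end{equation}
The upper bound holds for every $\beta>0$, for one estimator that uses none of $\beta,R,\Lambda,\Sigma$. Thus the four additional assumptions of \cite{g09} are removed, the tuning is removed, and the order bound becomes an exact asymptotic. If the bound on $\int|t|^\beta|\phi_\rho|$ is kept, the exact constant is $1$ instead of $\kappa_\beta$, and the same estimator attains it. We also determine the minimax rate as a function of both $n$ and $\sigma$ (Theorems \ref{thm-unif} and \ref{thm-low2}), which shows how the logarithmic rate turns into a polynomial one as $\sigma$ decreases.

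Section \ref{sec-psi} constructs an estimator of the exponent $\psi$. Section \ref{sec-rho} turns it into estimators of $\rho$ and states the upper bounds. Section \ref{sec-low} contains the lower bounds, and Section \ref{sec-proofs} the proofs.

\section{Estimation of $\psi$}\label{sec-psi}

We begin with the conditions on the triplet. The numbers $\beta,R,\Lambda,\Sigma,L$ are positive.

\begin{cnd}\label{c-rho}
The L\'evy density belongs to
\[
W(\beta,R,\Lambda)=\Bigl\{\rho\geq0:\ \int_\R\rho(x)dx\leq\Lambda,\ \ \frac1{2\pi}\int_\R|t|^{2\beta}|\phi_\rho(t)|^2dt\leq R\Bigr\}.
\]
\end{cnd}

By Parseval's identity $\int\rho^2\leq R+\Lambda^2/\pi$ on this class. The class is translation invariant, so the corresponding jump distributions do not even form a tight family.

\begin{cnd}\label{c-sigma}
The volatility satisfies $0\leq\sigma\leq\Sigma$.
\end{cnd}

The drift is unrestricted. Let $\cT=\cT(\beta,R,\Lambda,\Sigma)$ be the set of triplets satisfying these two conditions. The next condition is optional, and $\cT_L$ denotes the subset of $\cT$ on which it holds.

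\begin{cnd}\label{c-L}
The L\'evy density satisfies $\int_\R|t|^\beta|\phi_\rho(t)|dt\leq L$.
\end{cnd}

The class in \cite[Theorem 3.1]{g09}, whose parameters are called $\beta,L,C,\Lambda,K$ there, is a subset of $\cT_{\Lambda L}$ with $R=\Lambda^2C/(2\pi)$.

We write $\|\cdot\|$ for the norm of $L^2(\R)$, and for $T>0$, $b\geq0$ we put
\[
\|g\|_{T,b}^2=\int_{-T}^T|t|^{2b}|g(t)|^2dt,\qquad \|g\|_T=\|g\|_{T,0}.
\]
The space of complex polynomials of degree at most two is denoted by $\cP$. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the parameters of the class, but not on $n$ or $\theta$. Throughout, $n\geq3$ and
\[
\ell_n=\log n-\sqrt{\log n}.
\]

The usual estimator of $\psi$ is the distinguished logarithm of $\phi_{emp}(t)=n^{-1}\sum_je^{itX_j}$. Its analysis needs $\phi_{emp}$ to be uniformly close to $\phi$ on an interval, and this is where moment conditions enter. We use $L^2$ distances instead. These can be controlled at all scales at once, with no assumptions.

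\begin{thm}\label{thm-ecf}
Let $X_1,\ldots,X_n$ be i.i.d.\ with an arbitrary characteristic function $\phi$, and let
\[
\xi_n=\sup_{T>0}\,(n/T)^{1/2}\|\phi_{emp}-\phi\|_T .
\]
For every $a>0$, $\ex e^{a\xi_n}$ is bounded by a constant depending only on $a$.
\end{thm}

This can also be approached through maximal inequalities for $U$-processes \cite{np}; we give a short direct proof. The harder step is to take logarithms. Two characteristic functions may be close in $L^2$ while the difference of their exponents moves from $0$ to $2\pi i$ across a very small set. The next theorem rules this out when the intensities are bounded.

\begin{thm}\label{thm-stab}
There is an absolute constant $c_0$ with the following property. If $\psi_1,\psi_2$ are exponents of the form \eqref{lk} with intensities at most $M$, where $M\geq1$, then for all $T>0$
\[
\min\bigl\{\|\psi_1-\psi_2\|_T,\sqrt T\bigr\}\leq e^{c_0M}\,\|e^{\psi_1-\psi_2}-1\|_T .
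\]
\end{thm}

The proof rests on Lemma \ref{lem-int}, which says that a Fourier--Stieltjes transform that is close in $L^2$ to the integers on an interval is close to a constant there. The lemma is in the spirit of the quantitative idempotent theorems of \cite{gk,gs}, from which we borrow the idea of pigeonholing the total variation over scales.

We estimate $\psi$ by minimum distance, a principle used for L\'evy processes, with a different distance, in \cite{nr}. Let $\Theta_n$ be the countable set of triplets $\theta'$ in which $\gamma'$ and $\sigma'^2\leq\ell_n$ are rational and $\rho'$ is a nonnegative, compactly supported step function with rational values and breakpoints. Fix an enumeration of $\Theta_n$, and define
\[
J_n(\theta')=\sup_{0<T\leq n}(n/T)^{1/2}\|\phi_{\theta'}-\phi_{emp}\|_T+\int_\R\rho'(x)dx,
\]
where $\phi_{\theta'}$ is the characteristic function \eqref{lk} of $\theta'$. Let $\tilde\theta=(\tilde\gamma,\tilde\sigma^2,\tilde\rho)$ be the first element of $\Theta_n$ with $J_n(\tilde\theta)\leq\inf_{\Theta_n}J_n+1$, and let $\tilde\lambda,\tilde\psi,\tilde\phi$ be its intensity, exponent and characteristic function. All our estimators are functions of the countably valued statistic $\tilde\theta$, so they are measurable. We make no claim about the cost of computing $\tilde\theta$.

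By \eqref{lk}, $\psi-\phi_\rho\in\cP$. The relevant error of $\tilde\psi$ is therefore
\[
\delta(T)=\min_{p\in\cP}\|\tilde\psi-\phi_\rho-p\|_T .
\]

\begin{thm}\label{thm-psi}
Suppose that $\lambda\leq\Lambda$ and $\sigma^2\leq\ell_n$. Put $\Xi=\exp(c_1(\xi_n+\Lambda+1))$, where $c_1$ is a sufficiently large absolute constant. Then for all $T\in(0,n]$:
\begin{enumerate}
\item[(i)] $\delta(T)\leq\Xi\,(Te^{\tilde\sigma^2T^2}/n)^{1/2}$;
\item[(ii)] if $(\tilde\sigma^2-\sigma^2)T^2\geq16\Lambda+8$, then $ne^{-\sigma^2T^2}\leq\Xi^2$.
\end{enumerate}
\end{thm}

These statements hold for every sample, so $T$ may depend on the data. By Theorem \ref{thm-ecf}, each moment of $\Xi$ is bounded in terms of $\Lambda$.

\section{Estimation of $\rho$}\label{sec-rho}

As in \cite{br06,g09}, we subtract a fitted quadratic polynomial from the estimated exponent and invert the Fourier transform. Let $\Pi_{T,b}$ be the orthogonal projection onto $\cP$ for the norm $\|\cdot\|_{T,b}$, and set
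\begin{equation}\label{est}
\hat\rho_{T,b}(x)=\frac1{2\pi}\int_{-T}^Te^{-itx}\,(\tilde\psi-\Pi_{T,b}\tilde\psi)(t)\,dt .
\end{equation}
This function is real, because $\Pi_{T,b}$ preserves the symmetry $g(-t)=\overline{g(t)}$. Without Condition \ref{c-L}, the error in the polynomial is of the same order as the bias due to the cut-off, so the weight affects the constant. The classical theory of optimal recovery in Hilbert space \cite{gw} suggests $b=\beta$. Since $\beta$ and $\sigma$ are unknown, we choose
\[
\hat T=\min\{\log n,\ \ell_n^{1/2}/\tilde\sigma\},\qquad
\hat b=\max\bigl\{b\in[0,n]:\|\tilde\psi-\Pi_{\hat T,b}\tilde\psi\|_{\hat T,b}\leq\log\hat T\bigr\},
\]
with $1/0=\infty$ and $\max\emptyset=0$. The norm here is continuous in $b$, so the maximum exists. Our estimator is
\begin{equation}\label{final}
\hat\rho_n=\hat\rho_{\hat T,\hat b}\,1_{\{\|\hat\rho_{\hat T,\hat b}\|\leq\log n\}} .
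\end{equation}
It depends on the sample alone. The following is the main theorem of the paper.

\begin{thm}\label{thm-main}
For all $\beta,R,\Lambda,\Sigma,L>0$, the estimator \eqref{final} satisfies
\begin{align}
\limsup_{n\to\infty}\ \Bigl(\frac{\log n}{\Sigma^2}\Bigr)^\beta\sup_{\theta\in\cT}\MISE_\theta[\hat\rho_n]&\leq\kappa_\beta R,\label{up1}\\
\limsup_{n\to\infty}\ \Bigl(\frac{\log n}{\Sigma^2}\Bigr)^\beta\sup_{\theta\in\cT_L}\MISE_\theta[\hat\rho_n]&\leq R,\label{up2}
\end{align}
where $\kappa_\beta$ is given by \eqref{kappa}.
\end{thm}

For example, $\kappa_{1/2}\approx3.62$, $\kappa_1=5+\frac23\sqrt{30}\approx8.65$ and $\kappa_2\approx29.1$. As $\hat\rho_n$ does not use $\Sigma$, at any fixed $\sigma>0$ the bounds hold with $\sigma$ in place of $\Sigma$.

For a small Brownian component, a bound that is uniform in $\sigma$ says more. Put
\begin{equation}\label{rate}
r_n(\sigma)=n^{-2\beta/(2\beta+1)}+\left(\frac{\sigma^2}{\log(e+n\sigma^{2\beta+1})}\right)^\beta,
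\end{equation}
and let $T_n(\sigma)$ be the positive solution of $T^{2\beta+1}e^{\sigma^2T^2}=n$.

\begin{thm}\label{thm-unif}
Let $\beta>0$ and $\rho_n^*=\hat\rho_{T_n(\tilde\sigma),\beta}$. There is a constant $C=C(\beta,R,\Lambda)$ such that for all $n\geq3$ and $0\leq\sigma^2\leq\ell_n$
\[
\sup_{\gamma\in\R}\ \sup_{\rho\in W(\beta,R,\Lambda)}\MISE_{(\gamma,\sigma^2,\rho)}[\rho_n^*]\leq C\,r_n(\sigma).
\]
\end{thm}

Thus an unknown Brownian component does not affect the rate as long as $\sigma=O(n^{-1/(2\beta+1)})$. The same threshold appears in deconvolution with small Gaussian noise of known variance \cite{fan}. For $\sigma=n^{-a}$ with $0\leq a<1/(2\beta+1)$, the rate is $n^{-2a\beta}(\log n)^{-\beta}$. Unlike $\hat\rho_n$, the estimator $\rho_n^*$ uses $\beta$. Theorem \ref{thm-noadapt} shows that this cannot be avoided.

\section{Lower bounds for estimation of $\rho$}\label{sec-low}

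Infima in this section are over all estimators $\bar\rho_n$ based on $X_1,\ldots,X_n$, including those that use the parameters of the class. We first show that the constants in Theorem \ref{thm-main} are optimal.

\begin{thm}\label{thm-low}
If $\beta\geq1/2$, then
\begin{equation}\label{low1}
\liminf_{n\to\infty}\ \Bigl(\frac{\log n}{\Sigma^2}\Bigr)^\beta\inf_{\bar\rho_n}\sup_{\theta\in\cT}\MISE_\theta[\bar\rho_n]\geq\kappa_\beta R .
\end{equation}
For every $\beta>0$,
\begin{equation}\label{low2}
\liminf_{n\to\infty}\ \Bigl(\frac{\log n}{\Sigma^2}\Bigr)^\beta\inf_{\bar\rho_n}\sup_{\theta\in\cT_L}\MISE_\theta[\bar\rho_n]\geq R .
\end{equation}
\end{thm}

Together, \eqref{up1} and \eqref{low1} give \eqref{headline}. The factor $\kappa_\beta$ arises because small jumps can be exchanged for a change in $\lambda$ and $\sigma^2$ without altering $\phi$ at the frequencies that the sample resolves. Hypotheses with different Gaussian variances were used in a similar way for deconvolution in \cite{bm}. Our hypotheses have $\gamma=0$ and symmetric densities, so neither symmetry nor a known drift would lower the constants. For $\beta<1/2$ we do not determine the constant on $\cT$. In that range, since $\cT_L\subset\cT$, the normalised minimax risk is asymptotically between $R$ and $\kappa_\beta R$.

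The rate \eqref{rate} is optimal at every volatility, even if the volatility is known.

\begin{thm}\label{thm-low2}
For all $\beta,R,\Lambda,\Sigma>0$ there are $c>0$ and $n_0$ such that for $n\geq n_0$ and $\sigma\in[0,\Sigma]$
\[
\inf_{\bar\rho_n}\ \sup_{\rho\in W(\beta,R,\Lambda)}\MISE_{(0,\sigma^2,\rho)}[\bar\rho_n]\geq c\,r_n(\sigma).
\]
\end{thm}

Finally, adaptation to $\beta$, which is free at a fixed positive volatility, has a price at the threshold.

\begin{thm}\label{thm-noadapt}
Let $0<\beta<\beta'$ and $\sigma_n=n^{-1/(2\beta+1)}$. If $\MISE_{(0,\sigma_n^2,0)}[\bar\rho_n]=O(n^{-2\beta'/(2\beta'+1)})$, then for all large $n$
\[
\sup_{\rho\in W(\beta,R,\Lambda)}\MISE_{(0,\sigma_n^2,\rho)}[\bar\rho_n]\gtrsim(\log\log n)^\beta\,r_n(\sigma_n).
\]
In particular, no estimator satisfies the bound of Theorem \ref{thm-unif} for two different values of $\beta$.
\end{thm}

\section{Proofs}\label{sec-proofs}

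We need four lemmas.

\begin{lem}\label{lem-int}
Let $I$ be a compact interval of length $|I|$, let $a,b\in\R$, and let $\mu$ be a complex measure with $|\mu|(\R)+|b||I|\leq M$, where $M\geq1$. Suppose that $u(t)=a+bt+\int e^{itx}\mu(dx)$ is real on $I$, and let $u_I$ be its mean over $I$. Then
\[
\|u-u_I\|_{L^2(I)}\leq K(M)\,\|\dist(u,\Z)\|_{L^2(I)},\qquad K(M)=4\cdot12^{40M}.
\]
\end{lem}

\begin{proof}
After an affine change of variable, $I=[0,1]$. Put $d=\|\dist(u,\Z)\|_{L^2(I)}$ and
\[
\omega(h)=\sup_{0\leq s\leq h}\Bigl(\int_0^{1-s}|u(t+s)-u(t)|^2dt\Bigr)^{1/2},\qquad 0\leq h\leq1 .
\]
The function $\omega$ is continuous and nondecreasing, $\omega(0)=0$, and $\omega(h)\leq2\omega(h/2)$. Moreover,
\[
\|u-u_I\|_{L^2(I)}^2=\int_0^1\int_0^{1-s}|u(t+s)-u(t)|^2dt\,ds\leq\omega(1)^2 .
\]
We may thus assume that $\omega(1)>0$. Choose $1=h_0>h_1>\cdots>0$ with $\omega(h_j)=12^{-j}\omega(1)$. Since $\omega(h_j/2)\geq\omega(h_j)/2>\omega(h_{j+1})$, we have $h_{j+1}<h_j/2$.

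For $t\in I$ let $v_j(t)$ be the mean of $u$ over $[t_*,t_*+h_{j+1}]$, where $t_*=\min\{t,1-h_{j+1}\}$. This interval contains $t$ and lies in $I$. By Jensen's inequality,
\begin{equation}\label{approx}
\|u-v_j\|_{L^2(I)}^2\leq\frac1{h_{j+1}}\iint_{t,r\in I,\ |t-r|\leq h_{j+1}}|u(t)-u(r)|^2dt\,dr\leq2\omega(h_{j+1})^2 .
\end{equation}
The mean of $r\mapsto e^{irx}$ over an interval of length $h$ has modulus at most $\min\{1,2/(h|x|)\}$, and $t\mapsto t_*$ is $1$-Lipschitz. Hence, for $0\leq s\leq h_j$ and $0\leq t\leq1-s$,
\[
|v_j(t+s)-v_j(t)|\leq\alpha_j:=|b|h_j+4\int_{x\neq0}\min\{1,h_j|x|\}\min\Bigl\{1,\frac1{h_{j+1}|x|}\Bigr\}|\mu|(dx).
\]
Fix $x\neq0$ and sum the integrand over $j$. The indices with $h_j|x|\leq1$ contribute at most $2$, and so do those with $h_{j+1}|x|\geq1$. At most one index remains. Therefore $\sum_j\alpha_j\leq2|b|+20|\mu|(\R)\leq20M$, and there is a $j\leq40M$ with $\alpha_j\leq1/2$.

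A real number of modulus at most $1/2$ has modulus equal to its distance from $\Z$. So for this $j$ and $s\leq h_j$,
\[
|v_j(t+s)-v_j(t)|\leq\dist(v_j(t+s),\Z)+\dist(v_j(t),\Z).
\]
Now use $\dist(v_j,\Z)\leq\dist(u,\Z)+|u-v_j|$ and \eqref{approx} to get
\[
\omega(h_j)\leq2d+4\|u-v_j\|_{L^2(I)}\leq2d+4\sqrt2\,\omega(h_{j+1})\leq2d+\tfrac12\omega(h_j).
\]
Thus $\omega(1)=12^j\omega(h_j)\leq4\cdot12^{40M}d$.
\end{proof}

\begin{lem}\label{lem-poly}
Let $\beta,T>0$. Every $p\in\cP$ satisfies
\begin{equation}\label{poly}
\|p\|_T^2\leq\kappa_\beta T^{-2\beta}\|p\|_{T,\beta}^2,\qquad\sup_{|t|\leq T}|p(t)|\lesssim T^{-\beta-1/2}\|p\|_{T,\beta},
\end{equation}
and the first inequality is an equality for some real even $p\neq0$. Under Condition \ref{c-rho},
\begin{equation}\label{oracle}
\|\hat\rho_{T,\beta}-\rho\|\leq(\kappa_\beta R)^{1/2}T^{-\beta}+(1+\kappa_\beta^{1/2})\,\delta(T).
\end{equation}
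If Condition \ref{c-L} also holds, $\kappa_\beta R$ may be replaced by $R+C(\beta,L)/T$.
\end{lem}

\begin{proof}
By scaling it suffices to prove \eqref{poly} for $T=1$. The second inequality is then the equivalence of norms on $\cP$. For the first, note that even and odd polynomials are orthogonal for both norms. The ratio $\|p\|_{1,0}^2/\|p\|_{1,\beta}^2$ is $(2\beta+3)/3$ for $p(t)=t$, which is less than its value $2\beta+1$ for $p=1$. With $m=2\beta$, its maximum is therefore the larger root of
\[
\det\left[\begin{pmatrix}1&\frac13\\[2pt] \frac13&\frac15\end{pmatrix}-\kappa\begin{pmatrix}\frac1{m+1}&\frac1{m+3}\\[2pt] \frac1{m+3}&\frac1{m+5}\end{pmatrix}\right]=0,
\]
and it is attained at a real even polynomial. The equation reads
\[
\kappa^2-\tfrac2{15}(m+3)(m^2+3m+5)\kappa+\tfrac1{45}(m+1)(m+3)^2(m+5)=0 .
\]
Since $(m^2+3m+5)^2-5(m+1)(m+5)=m^2(m^2+6m+14)$, the larger root is \eqref{kappa}.

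Next write $\Pi=\Pi_{T,\beta}$ and $\tilde\psi=\phi_\rho+p_0+\zeta$, where $p_0\in\cP$ and $\|\zeta\|_T=\delta(T)$. The Fourier transform of $\hat\rho_{T,\beta}-\rho$ is $-\Pi\phi_\rho+\zeta-\Pi\zeta$ on $[-T,T]$ and $-\phi_\rho$ elsewhere. By \eqref{poly}, $\|\Pi\zeta\|_T\leq\kappa_\beta^{1/2}T^{-\beta}\|\zeta\|_{T,\beta}\leq\kappa_\beta^{1/2}\delta(T)$. As $\kappa_\beta\geq1$, we also have
\begin{align*}
\|\Pi\phi_\rho\|_T^2+\int_{|t|>T}|\phi_\rho|^2
&\leq T^{-2\beta}\Bigl(\kappa_\beta\|\Pi\phi_\rho\|_{T,\beta}^2+\int_{|t|>T}|t|^{2\beta}|\phi_\rho|^2\Bigr)\\
&\leq2\pi\kappa_\beta RT^{-2\beta}.
\end{align*}
Parseval's identity gives \eqref{oracle}. Under Condition \ref{c-L}, $p=\Pi\phi_\rho$ satisfies
\[
\|p\|_{T,\beta}^2=\int_{-T}^T|t|^{2\beta}\phi_\rho\,\bar p\leq LT^\beta\sup_{|t|\leq T}|p(t)|\lesssim T^{-1/2}\|p\|_{T,\beta}.
\]
So $\|\Pi\phi_\rho\|_{T,\beta}^2\lesssim1/T$, and inserting this above proves the last claim.
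\end{proof}

The third lemma shows that a weight exponent larger than $\beta$ does no harm if it passes the test that defines $\hat b$.

\begin{lem}\label{lem-adapt}
Fix $\beta,B>0$. Suppose that $g\in L^2[-T,T]$ and $b\geq\beta$ satisfy
\[
\|g-\Pi_{T,\beta}g\|_{T,\beta}\leq B,\qquad\|g-\Pi_{T,b}g\|_{T,b}\leq\log T .
\]
Then $\|\Pi_{T,\beta}g-\Pi_{T,b}g\|_T=o(T^{-\beta})$ as $T\to\infty$, uniformly in $g$ and $b$.
\end{lem}

\begin{proof}
Put $z=g-\Pi_{T,b}g$, $p=\Pi_{T,\beta}z=\Pi_{T,\beta}g-\Pi_{T,b}g$ and $m=\|p\|_{T,\beta}$. By \eqref{poly} it suffices to show that $m\to0$. We have
\[
\|z\|_{T,\beta}\leq B+m,\qquad m^2=\int_{-T}^T|t|^{2\beta}z\bar p,\qquad\sup_{|t|\leq T}|p(t)|\lesssim mT^{-\beta-1/2}.
\]
Let $\eta=(\log T)^{-1/2}$ and suppose first that $b-\beta\leq\eta$. Since $\int_{-T}^T|t|^{2b}z\bar p=0$,
\[
m^2=\int_{-T}^T|t|^{2\beta}\bigl(1-|t/T|^{2(b-\beta)}\bigr)z\bar p .
\]
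The bracket lies between $0$ and $2\eta\log(T/|t|)$, so the Cauchy--Schwarz inequality gives $m^2\lesssim\eta(B+m)m$.

If $b-\beta>\eta$, split the integral for $m^2$ at $|t|=\sqrt T$. By the Cauchy--Schwarz inequality the inner part is $\lesssim T^{-(2\beta+1)/4}(B+m)m$, and the outer part is at most
\[
m\,T^{-(b-\beta)/2}\|z\|_{T,b}\leq m\,e^{-\sqrt{\log T}/2}\log T .
\]
In both cases $m\leq o(1)(B+m+1)$, where $o(1)$ depends only on $T$ and $\beta$. Hence $m\to0$.
\end{proof}

\begin{lem}\label{lem-chi}
Let $P_0,P_1$ be laws with characteristic functions $\phi_0,\phi_1$. Suppose that $P_0$ has triplet $(0,\sigma_0^2,\rho_0)$ with $\sigma_0\leq\Sigma$, $\int\rho_0\leq\Lambda$ and $\rho_0(x)\geq a/(1+x^2)$ for some $a>0$. If $D=\phi_1-\phi_0$ is continuously differentiable and $D,D'\in L^2(\R)$, then
\[
\chi^2(P_1,P_0)\leq\frac{e^\Lambda(1+\Sigma^2)}{2\pi a}\bigl(\|D\|^2+\|D'\|^2\bigr).
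\]
\end{lem}

\begin{proof}
Let $Z$ be standard normal. Keeping only the event of exactly one jump and using Jensen's inequality, we see that the absolutely continuous part of $P_0$ has density
\[
q(x)\geq e^{-\Lambda}\ex\frac a{1+(x-\sigma_0Z)^2}\geq\frac{ae^{-\Lambda}}{(1+\Sigma^2)(1+x^2)} .
\]
The signed measure $P_1-P_0$ has a density $w$ with $2\pi\int(1+x^2)w^2=\|D\|^2+\|D'\|^2$. It remains to note that $\chi^2(P_1,P_0)=\int w^2/q$.
\end{proof}

We now prove the theorems in the order in which they were stated.

\begin{proof}[Proof of Theorem \ref{thm-ecf}]
Let $\varepsilon_1,\ldots,\varepsilon_n$ be independent random signs, independent of the sample. Put $S(t)=\sum_j\varepsilon_je^{itX_j}$ and $V=\sup_TT^{-1}\|S\|_T^2$. The map $g\mapsto\sup_TT^{-1/2}\|g\|_T$ is a norm, and the supremum may be restricted to rational $T$. Symmetrisation \cite[Lemma 2.3.1]{vw} gives $\ex\xi_n^{2p}\leq(4/n)^p\ex V^p$ for $p\geq1$. Since $1_{[-T,T]}(t)\leq e^{1/2}e^{-t^2/(2T^2)}$,
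\[
T^{-1}\|S\|_T^2\leq\sqrt{2\pi e}\,\Bigl(n+2\sum_{j<k}\varepsilon_j\varepsilon_ke^{-T^2(X_j-X_k)^2/2}\Bigr).
\]
Condition on the sample and list the pairs $j<k$ in order of increasing $|X_j-X_k|$. Let $U_m$ be the sum of $\varepsilon_j\varepsilon_k$ over the first $m$ pairs. For every $T$ the exponential weights lie in $[0,1]$ and are nonincreasing along the list. Summation by parts therefore gives $V\leq\sqrt{2\pi e}\,(n+2\max_m|U_m|)$.

Bonami's inequality \cite[Theorem 9.21]{od} states that the $L^p$ norm, $p\geq2$, of a polynomial of degree two in random signs is at most $p-1$ times its $L^2$ norm. A sum over $r$ pairs thus has $L^p$ norm at most $p\sqrt r$. Pad the list with zero terms to a length $2^J\leq n^2$. At level $l=0,\ldots,J$ it splits into $2^l$ dyadic blocks of length $2^{J-l}$, and each $U_m$ is a sum of at most one block from each level. For $p\geq4$ it follows that
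\[
\bigl(\ex\max_m|U_m|^p\bigr)^{1/p}\leq\sum_{l=0}^J2^{l/p}\,p\,2^{(J-l)/2}\leq7pn .
\]
Hence $\ex\xi_n^{2p}\leq(Cp)^p$ for $p\geq4$, with $C$ absolute. So $\xi_n$ is sub-Gaussian with absolute constants, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-stab}]
The function $t\mapsto\psi_j(Tt)$ is again of the form \eqref{lk}, with the same intensity. We may therefore take $T=1$, and norms below are in $L^2[-1,1]$ unless indicated. Write
\[
z(t):=\psi_1(t)-\psi_2(t)=at^2+2\pi ibt+r(t),
\]
where $a,b\in\R$ and $r$ is the Fourier transform of a real signed measure of total variation at most $4M$. The function $u=\Im z/(2\pi)$ is odd, and $u(t)-bt=(r(t)-r(-t))/(4\pi i)$ is the Fourier transform of a complex measure of total variation at most $M$. From $|e^{\Re z}-1|\leq|e^z-1|$ we get $|e^{i\Im z}-1|\leq2|e^z-1|$, and then
\begin{equation}\label{elem}
\min\{1,|\Re z|\}\leq2|e^z-1|,\qquad\dist(u,\Z)\leq|e^z-1| .
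\end{equation}
Put $\epsilon=\|e^z-1\|$. We show, for an absolute $c$, that either $\epsilon\geq e^{-cM}$, or both $\|\Re z\|$ and $\|u\|$ are at most $e^{cM}\epsilon$. This implies the theorem.

If $|a|>20M$, then $|\Re z|\geq1$ for $1/2\leq|t|\leq1$, and $\epsilon\geq1/2$ by \eqref{elem}. Otherwise $|\Re z|\leq24M$ on $[-1,1]$, and \eqref{elem} gives $\|\Re z\|\leq48M\epsilon$.

If $|b|\leq8M$, apply Lemma \ref{lem-int} on $[-1,1]$. The mean of $u$ is zero, so $\|u\|\leq K(17M)\epsilon$. If $|b|>8M$, cut $[-1,1]$ into $\lfloor|b|/(4M)\rfloor$ equal intervals $I$. Each has $8M\leq|b||I|\leq16M$, and so
\[
|I|^{1/2}\leq\Bigl(\frac{8M}{\sqrt{12}}-M\Bigr)|I|^{1/2}\leq\|u-u_I\|_{L^2(I)}\leq K(17M)\|\dist(u,\Z)\|_{L^2(I)} .
\]
Squaring and summing over the intervals gives $\epsilon\geq1/K(17M)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-psi}]
Approximate $\gamma$ and $\sigma^2$ by rationals and $\rho$ by step functions in $L^1$. The characteristic functions then converge uniformly on $[-n,n]$, so $\inf_{\Theta_n}J_n\leq\xi_n+\lambda$. With $M=\xi_n+\Lambda+1$ we get $J_n(\tilde\theta)\leq M$, and hence
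\begin{equation}\label{fit}
\tilde\lambda\leq M,\qquad\|\tilde\phi-\phi\|_T\leq2M(T/n)^{1/2}\quad(0<T\leq n).
\end{equation}
We have $\delta(T)\leq\|\tilde\psi-\psi\|_T$, and also $\delta(T)\leq\|\phi_{\tilde\rho}-\phi_\rho\|_T\leq3M\sqrt T$. Since $|\tilde\phi(t)|\geq e^{-2M-\tilde\sigma^2t^2/2}$, Theorem \ref{thm-stab} and \eqref{fit} yield
\[
\delta(T)\leq3Me^{c_0M}\|\phi/\tilde\phi-1\|_T\leq6M^2e^{(c_0+2)M}(Te^{\tilde\sigma^2T^2}/n)^{1/2}.
\]
This is (i). For (ii), use $|\tilde\phi(t)|\leq e^{-\tilde\sigma^2t^2/2}$ and $|\phi(t)|\geq e^{-2\Lambda-\sigma^2t^2/2}$. The hypothesis gives $|\tilde\phi|\leq|\phi|/e$ for $T/2\leq|t|\leq T$, so that $\|\tilde\phi-\phi\|_T\geq\frac12\sqrt T e^{-2\Lambda-\sigma^2T^2/2}$. Comparison with \eqref{fit} shows that $ne^{-\sigma^2T^2}\leq16M^2e^{4\Lambda}\leq\Xi^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
All estimates below are uniform over $\cT$, and $n$ is large, so that in particular $\Sigma^2\leq\ell_n$. Let $G_n=\{\xi_n\leq(\log n)^{1/4}\}$. By Theorem \ref{thm-ecf}, $\operatorname{P}(G_n^c)\lesssim\exp(-(\log n)^{1/4})$. Since $\|\hat\rho_n-\rho\|\lesssim\log n$ always, the contribution of $G_n^c$ to the risk is $o((\log n)^{-\beta})$. From now on we work on $G_n$, where $\Xi\lesssim\exp(c_1(\log n)^{1/4})$.

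By construction $1\leq\hat T\leq\log n$ and $\tilde\sigma^2\hat T^2\leq\ell_n$. Theorem \ref{thm-psi}(i) therefore gives
\begin{equation}\label{noise}
\hat T^\beta\delta(\hat T)\leq\Xi\,(\log n)^{\beta+1/2}e^{-\sqrt{\log n}/2}=o(1).
\end{equation}
If $(\tilde\sigma^2-\sigma^2)\hat T^2\geq16\Lambda+8$, then $\sigma^2\hat T^2\leq\ell_n$, and Theorem \ref{thm-psi}(ii) gives $\Xi^2\geq e^{\sqrt{\log n}}$. This is impossible on $G_n$, so $\tilde\sigma^2\hat T^2\leq\Sigma^2\hat T^2+16\Lambda+8$. Either $\hat T=\log n$ or $\tilde\sigma^2\hat T^2=\ell_n$, and in both cases
\begin{equation}\label{cutoff}
\hat T^2\geq(1-o(1))\,\Sigma^{-2}\log n .
\end{equation}

By \eqref{noise},
\[
\|\tilde\psi-\Pi_{\hat T,\beta}\tilde\psi\|_{\hat T,\beta}\leq\|\phi_\rho\|_{\hat T,\beta}+\hat T^\beta\delta(\hat T)\leq(2\pi R)^{1/2}+1 .
\]
By \eqref{cutoff} the right-hand side is at most $\log\hat T$. Hence $\hat b\geq\beta$, and Lemma \ref{lem-adapt} applies to $g=\tilde\psi$ and $b=\hat b$. It gives $\|\hat\rho_{\hat T,\hat b}-\hat\rho_{\hat T,\beta}\|=o(\hat T^{-\beta})$. Combining this with \eqref{oracle}, \eqref{noise} and \eqref{cutoff}, we obtain
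\[
\|\hat\rho_{\hat T,\hat b}-\rho\|^2\leq(\kappa_\beta R+o(1))\hat T^{-2\beta}\leq(\kappa_\beta R+o(1))(\Sigma^2/\log n)^\beta .
\]
In particular $\|\hat\rho_{\hat T,\hat b}\|$ is bounded, so the indicator in \eqref{final} equals one. This proves \eqref{up1}. The last assertion of Lemma \ref{lem-poly} gives \eqref{up2} in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-unif}]
Write $T=T_n(\sigma)$ and $\tilde T=T_n(\tilde\sigma)$. Both lie in $[1,n]$, because $\sigma^2,\tilde\sigma^2\leq\log n$. We first check that
\begin{equation}\label{equiv}
T^{-2\beta}\asymp r_n(\sigma),
\end{equation}
with constants depending only on $\beta$. The number $y=\sigma T$ satisfies $y^{2\beta+1}e^{y^2}=n\sigma^{2\beta+1}$. If $y\leq1$, then $T^{2\beta+1}\asymp n$, and the second term of \eqref{rate} is at most $\sigma^{2\beta}\leq T^{-2\beta}$. If $y>1$, then $\log(e+n\sigma^{2\beta+1})\asymp y^2$, so the second term is of order $T^{-2\beta}$, while the first is at most $T^{-2\beta}$.

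Theorem \ref{thm-psi}(i) gives $\delta(\tilde T)\leq\Xi\tilde T^{-\beta}$, and \eqref{oracle} then gives $\|\rho_n^*-\rho\|^2\lesssim\Xi^2\tilde T^{-2\beta}$. We claim that $\tilde T^{-2\beta}\lesssim\Xi^2T^{-2\beta}$. This is clear if $\tilde T\geq e^{-16\Lambda-8}T$. Otherwise
\[
\tilde\sigma^2T^2\geq\tilde\sigma^2\tilde T^2=\sigma^2T^2+(2\beta+1)\log(T/\tilde T)\geq\sigma^2T^2+16\Lambda+8 .
\]
Theorem \ref{thm-psi}(ii) now gives $\Xi^2\geq ne^{-\sigma^2T^2}=T^{2\beta+1}$, whence $\tilde T^{-2\beta}\leq1\leq\Xi^2T^{-2\beta}$. The risk is therefore $\lesssim T^{-2\beta}\ex\Xi^4$, and Theorem \ref{thm-ecf} and \eqref{equiv} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-low}]
Fix $\epsilon\in(0,1)$ and put $T^2=(1+\epsilon)\Sigma^{-2}\log n$. Constants in this proof may depend on $\epsilon$. For each of the two bounds we construct triplets $\theta_\pm=(0,\sigma_\pm^2,\rho_0\pm h)$ whose exponents agree on $[-T,T]$.

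\emph{Hypotheses for \eqref{low1}.} Let $p(s)=a_0+a_2s^2$ be a real extremal polynomial in Lemma \ref{lem-poly} for the interval $[-1,1]$, normalised by $\int_{-1}^1|s|^{2\beta}p^2=2\pi(1-\epsilon)R$. Choose a real even $g\in C_c^\infty(\R)$ with $g=p$ on $[-1,1]$ and $\int|s|^{2\beta}g^2\leq2\pi(1-\epsilon/2)R$. Define $h$ by $\phi_h(t)=T^{-\beta-1/2}g(t/T)$. Then
\[
\frac1{2\pi}\int|t|^{2\beta}|\phi_h|^2\leq(1-\epsilon/2)R,\qquad\|h\|^2\geq(1-\epsilon)\kappa_\beta RT^{-2\beta},
\]
and $|h(x)|\leq AT^{1/2-\beta}/(1+T^2x^2)$ for a constant $A$. To make the densities positive at negligible cost, even for $\beta=1/2$, take
\[
\rho_0(x)=\frac{2AT^{1/2-\beta}}{\log T}\int_1^T\frac{dv}{v(1+v^2x^2)}\geq\frac{2AT^{1/2-\beta}}{1+T^2x^2}.
\]
Its Fourier transform satisfies
\[
0\leq\phi_{\rho_0}(t)=\frac{2\pi AT^{1/2-\beta}}{\log T}\int_{1/T}^1e^{-v|t|}dv\lesssim\frac{T^{1/2-\beta}}{\log T}\,e^{-|t|/T}\min\{1,|t|^{-1}\}.
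\]
Since $\beta\geq1/2$, we have $\int\rho_0\to0$ and $(|t|/T)^{2\beta-1}e^{-|t|/T}\lesssim1$. Consequently
\[
\int|t|^{2\beta}|\phi_{\rho_0}|^2\lesssim\frac1{(\log T)^2}\int\min\{|t|,|t|^{-1}\}e^{-|t|/T}dt\lesssim\frac1{\log T}.
\]
Thus $\rho_0\pm h\in W(\beta,R,\Lambda)$ for large $n$. On $[-T,T]$ we have $\phi_h(t)-\phi_h(0)=a_2T^{-\beta-5/2}t^2$. The exponents therefore agree there if we set
\[
\sigma_\pm^2=\Sigma^2-2(|a_2|\mp a_2)T^{-\beta-5/2}\leq\Sigma^2 .
\]

\emph{Hypotheses for \eqref{low2}.} Choose a real even $g\in C_c^\infty(-1,1)$ with $\int g^2=\pi(1-\epsilon)R$ and $\int|g|\leq L/4$; a narrow bump will do. Define $h$ by
\[
\phi_h(t)=T^{-\beta}\bigl(g(t-T-1)+g(t+T+1)\bigr).
\]
Then $\|h\|^2=(1-\epsilon)RT^{-2\beta}$ and $|h(x)|\leq AT^{-\beta}/(1+x^2)$ for a constant $A$. Also $(2\pi)^{-1}\int|t|^{2\beta}|\phi_h|^2\to(1-\epsilon)R$ and $\int|t|^\beta|\phi_h|\leq L/2+o(1)$. Put $\rho_0(x)=2AT^{-\beta}/(1+x^2)$ and $\sigma_\pm=\Sigma$. Then $\theta_\pm\in\cT_L$ for large $n$. The exponents agree on $[-T,T]$ because $\phi_h$ vanishes there.

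\emph{Testing.} Let $P_\pm$ and $\phi_\pm$ be the laws and characteristic functions of $\theta_\pm$. In both constructions
\[
\rho_0(x)\pm h(x)\geq\frac{AT^{-\beta-3/2}}{1+x^2},\qquad\sigma_\pm^2T^2=(1+\epsilon)\log n+o(1).
\]
The functions $\phi_{\rho_0}$ and $\phi_h$ are smooth away from zero, with first derivatives bounded uniformly in $T$. Hence $|\phi_\pm|+|\phi_\pm'|\lesssim|t|e^{-\sigma_\pm^2t^2/2}$ for $|t|\geq T$, while $\phi_+-\phi_-$ vanishes on $[-T,T]$. Lemma \ref{lem-chi} gives
\[
n\chi^2(P_+,P_-)\lesssim nT^{\beta+3/2}\max_\pm\int_T^\infty t^2e^{-\sigma_\pm^2t^2}dt\lesssim T^{\beta+5/2}n^{-\epsilon}\to0 .
\]
So the total variation distance between the product measures $P_+^n$ and $P_-^n$ tends to zero. For any estimator the two squared losses add up to at least $2\|h\|^2$. Integrating against $\min\{dP_+^n,dP_-^n\}$, we get
\[
\max_\pm\MISE_{\theta_\pm}[\bar\rho_n]\geq(1-o(1))\|h\|^2 .
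\]
Letting $n\to\infty$ and then $\epsilon\to0$ proves both bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-low2}]
Put $T=T_n(\sigma)$ and $m=\lceil T\rceil$. Since $T\geq T_n(\Sigma)\to\infty$, we may assume that $m\geq8$. Let $H$ be a Meyer wavelet \cite{daub}: a real Schwartz function with orthonormal integer translates, whose Fourier transform is supported in $\{2\leq|t|\leq9\}$. Fix $a>0$ such that $\rho_0(x)=a/(1+x^2)$ belongs to $W(\beta,R/4,\Lambda)$. For $\tau\in\{0,1\}^m$ let
\[
\rho_\tau=\rho_0+h_\tau,\qquad h_\tau(x)=\epsilon m^{-\beta}\sum_{j=1}^m\tau_jH(mx-j).
\]
Constants below do not depend on $\epsilon$. Treating $|x|\leq2$ and $|x|>2$ separately, we find $|h_\tau(x)|\lesssim\epsilon m^{-\beta}/(1+x^2)$. The function $u=\phi_{h_\tau}$ is supported in $\{2m\leq|t|\leq9m\}$, and $\|h_\tau\|^2\leq\epsilon^2m^{-2\beta}$. Thus for small $\epsilon$ we have $|h_\tau|\leq\rho_0$, $\int h_\tau=0$ and $\rho_\tau\in W(\beta,R,\Lambda)$.

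Let $P_\tau$ have triplet $(0,\sigma^2,\rho_\tau)$. The difference of the characteristic functions of $P_\tau$ and $P_0$ is $D=\phi_0(e^u-1)$. As $|u|\leq\Lambda$, and $|t|\geq2T$ on the support of $u$,
\[
|D|+|D'|\lesssim(1+\sigma|t|)e^{-\sigma^2t^2/2}(|u|+|u'|)\lesssim e^{-\sigma^2T^2/2}(|u|+|u'|).
\]
By Lemma \ref{lem-chi}, the Kullback--Leibler divergence of $P_\tau^n$ from $P_0^n$ is at most
\[
n\chi^2(P_\tau,P_0)\lesssim ne^{-\sigma^2T^2}\int(1+x^2)h_\tau^2\lesssim\epsilon^2T^{2\beta+1}m^{-2\beta}\leq\epsilon^2m .
\]
The Varshamov--Gilbert bound \cite[Lemma 2.9]{tsyb} provides $N\geq2^{m/8}$ nonzero vectors $\tau$ which, together with zero, have pairwise Hamming distances at least $m/8$. The corresponding densities are at squared distance at least $\epsilon^2m^{-2\beta}/8$ from each other. For small fixed $\epsilon$ all the divergences are at most $(\log N)/16$. By \cite[Theorem 2.5]{tsyb}, the minimax risk is then at least an absolute constant times this squared distance. Now apply \eqref{equiv}.
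\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-noadapt}]
We use a change of measure of the kind introduced in \cite{lepski,bl}. Write $\sigma=\sigma_n$, $a^2=(\log\log n)/8$ and $w=a\sigma$. Take a smooth $H\geq0$, not identically zero and supported in $[-1,1]$, with $\int|t|^{2\beta}|\phi_H|^2\leq2\pi R$. Put $\rho_1(x)=w^{\beta-1/2}H(x/w)$. Its intensity is $\lambda_1\asymp a^{\beta+1/2}n^{-1/2}$, so $\rho_1\in W(\beta,R,\Lambda)$ for large $n$. Moreover,
\[
\|\rho_1\|^2\asymp w^{2\beta}\asymp(\log\log n)^\beta r_n(\sigma).
\]
Let $P_0$ and $P_1$ have triplets $(0,\sigma^2,0)$ and $(0,\sigma^2,\rho_1)$. Under the second triplet, let $Y$ be the sum of the jumps in a unit of time if there are at most two of them, and zero otherwise. Let $Q$ be the convolution of the law of $Y$ with $P_0$. The total variation distance between $P_1^n$ and $Q^n$ is at most $n\lambda_1^3\to0$. We have $|Y|\leq2w$ and $\operatorname{P}(Y\neq0)\leq\lambda_1$. If $Y'$ is an independent copy of $Y$, then
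\[
n\chi^2(Q,P_0)=n\bigl(\ex e^{YY'/\sigma^2}-1\bigr)\leq n\lambda_1^2e^{4a^2}\lesssim a^{2\beta+1}(\log n)^{1/2}=o(\log n).
\]
Let $F_n=\{\|\bar\rho_n\|\geq\|\rho_1\|/2\}$. The hypothesis and Markov's inequality give $P_0^n(F_n)=O(n^{-c})$ for some $c>0$. By the Cauchy--Schwarz inequality,
\[
Q^n(F_n)^2\leq P_0^n(F_n)\bigl(1+\chi^2(Q,P_0)\bigr)^n\leq n^{-c+o(1)}.
\]
Hence $P_1^n(F_n)\to0$, and the risk at $\rho_1$ is at least $(1-o(1))\|\rho_1\|^2/4$. For the last assertion, note that the rate \eqref{rate} with $\beta'$ in place of $\beta$ is $O(n^{-2\beta'/(2\beta'+1)})$ at $\sigma_n$.
\end{proof}

\end{document}
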